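# Exponential Smoothed Complexity of Coordinate Optimization for Multi-way Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural method for multi-way matching aligns the sets along a Maximum Spanning Tree and then re-optimizes one permutation at a time. We show that this method has exponential smoothed complexity, already for three sets of $m$ elements. After independent noise of size $m^{-\varepsilon}$ is added to every similarity, it can need $2^{m^{\Omega(\varepsilon)}}$ updates with high probability. The bound holds from the tree initialization and from a random initialization, for every order of updates. The output on noisy instances is PSPACE-hard to predict, and stopping early can lose a constant fraction of the objective. The proof makes coordinate ascent measure the noise in its own input and cancel it, one bit at a time.

## 1 INTRODUCTION

Given $n$ sets of $m$ elements and similarities between elements of different sets, multi-way matching asks for consistent correspondences of largest total similarity. One can relax this NP-hard problem (Pachauri et al., 2013), or attack it by coordinate ascent, where each update is an assignment problem (Bandelt et al., 2004; Degras, 2021). Tang and Jebara (2017) initialize coordinate ascent along a Maximum Spanning Tree (MST) and prove optimality when the similarities are noisy copies of consistent permutations. In their proofs the initialization is already optimal, so the update loop never moves. This leaves open how long the loop runs when it has work to do.

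The usual explanation for the speed of such loops is smoothed analysis (Spielman and Teng, 2004): slow instances should not survive a little noise. This is true for ICP (Arthur and Vassilvitskii, 2009) and for $k$-means (Arthur et al., 2011). It is also true for multi-way matching with $m=2$, where the loop is the FLIP algorithm for Max-Cut on a complete graph (Angel et al., 2017). Polynomial or quasi-polynomial bounds are known for many related problems (Etscheid and Röglin, 2017; Chen et al., 2020; Giannakopoulos et al., 2024).

The closest lower bound is due to Michel and Scott (2024). They show that 3-FLIP has *some* executions of length $2^{\Omega(\sqrt n)}$ on sparse graphs with random weights. Their idea, which we also use, is that subset sums of random numbers approximate any target exponentially well (Lueker, 1998). In their executions, whoever chooses the moves must know the noise and solve the subset-sum problems. The greedy rule avoids these executions, and they ask what happens for specific rules and dense instances. Christ and Yannakakis (2023) prove smoothed lower bounds for policy iteration that tolerate arbitrary small perturbations. No such bound is possible for a linear objective, since rounding the data to a coarse grid makes every run short.

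In this paper, we prove a lower bound for the algorithm of Tang and Jebara exactly as it is run. Every similarity is perturbed, the starting point is the algorithm's own, and only one improving update exists at each step. The algorithm must therefore find the subset sums itself. If it knows the noise to $\ell$ bits, it can sustain about $2^\ell$ tiny improvements. These improvements carry out an exhaustive search, and the result lets it measure one more bit.

The same process can execute any polynomial-space computation. Thus the PSPACE-hardness of following local search (Papadimitriou et al., 1990) persists here under noise. We know of no earlier superpolynomial smoothed lower bound for a linear objective that holds for all choices of moves from an efficiently computed start.

## 2 MATCHING THREE SETS UNDER NOISE

Let $X_1,X_2,X_3$ have $m$ elements each, with similarity matrices $T_{12},T_{13},T_{23}$. We maximize
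$$\mathcal L(A_1,A_2,A_3)=\sum_{i<j}\operatorname{tr}(A_iT_{ij}A_j^\top)$$
over permutation matrices. Equivalently, we partition the elements into $m$ triples and add up the similarities inside the triples.

A *coordinate update* maximizes $\mathcal L$ over one $A_i$. A run converges when no update improves $\mathcal L$. The *MST initialization* solves the three pairwise assignment problems and combines the two solutions of largest value. For three sets, both algorithms of Tang and Jebara consist of this initialization followed by coordinate updates. For two sets, a single update is optimal.

Fix a random variable $\xi$ that has a density, variance one, and $\mathbb E e^{a|\xi|}<\infty$ for some $a>0$. Suitably scaled Gaussian, uniform and squared Gaussian variables all qualify. A *smoothed instance* is
$$T_{ij}=\bar T_{ij}+\sigma Z_{ij},$$
where the base matrices $\bar T_{ij}$ have entries in $[0,1]$ and the $3m^2$ entries of the $Z_{ij}$ are independent copies of $\xi$.

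Logarithms are in base two. Asymptotic notation refers to a parameter $N\to\infty$.

## 3 COORDINATE OPTIMIZATION THAT CANCELS ITS OWN NOISE

### 3.1 Coordinate ascent over paths

We first work in a simpler model. A *path game* has two players, numbered 2 and 3. Each chooses a source–sink path in its own directed acyclic multigraph. Every arc $e$ has an integer reward $r(e)$. Some pairs of arcs of different players *conflict*, with a positive integer penalty $c(e,f)$.

We allow the rewards and penalties to be shifted by arbitrary fixed reals of total absolute value at most 1. The *weight* $w(e)$ is the shifted reward plus an independent standard Gaussian $g(e)$. The players alternate best responses for the common objective
$$w(p)+w(q)-\sum_{e\in p,\ f\in q\text{ in conflict}}c(e,f),$$
with the shifted penalties.

In our game, each player's graph consists of a *controller* followed in series by an *engine*. The controllers make polynomially many moves with large gains. The engines make exponentially many moves with tiny gains.

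### 3.2 The engine

**The network.** The engines simulate a network of $d=N^3$ cells, each holding a symbol in $\{0,1\}^2$. In one step $\gamma\mapsto F(\gamma)$, each bit of each cell is replaced by a fixed Boolean function of the symbol in one fixed cell.

Cells $0,\ldots,N$ form a standard carry-save counter. Their symbols $(x_j,x'_j)$ are updated simultaneously by
$$x_j\leftarrow x_j\oplus x'_j,\qquad x'_0\leftarrow1,\qquad x'_j\leftarrow x_{j-1}x'_{j-1}\quad(j\ge1).$$
The *count* of a configuration is $\sum_j2^j(x_j+x'_j)$. Whenever cell $N$ holds $00$, a step increases the count by exactly one.

The other cells simulate a fixed one-tape Turing machine with $O(N^2)$ tape squares, with constant slowdown. To do this, write one machine step as a layered circuit of constant depth and feed its outputs back to its inputs. Each gate becomes a cell that stores the gate's two inputs. Halting configurations stay fixed. The machine can perform two tasks:

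- Given an affine function on $\{0,1\}^h$ with $h\le N$ and a target, all specified by $O(N)$-bit numbers, find a point whose value is closest to the target.
- Evaluate a quantified Boolean formula of length at most $N/3$.

Exhaustive search performs the second task within $2^{N/2}$ network steps. Choose a power of two $Q$ with $N^6\le Q\le\operatorname{poly}(N)$, so large that the first task takes at most $2^hQ/4$ steps.

**The graph.** The engine is built from the following parts.

- A *chain* is one arc, whose reward is called the *offset*, followed by $N$ pairs of parallel arcs. An *item* is a path through a chain, specified by some $z\in\{0,1\}^N$.
- A *pad* is a parallel composition of chains, with $Q^3$ chains for each integer offset in $[-5Q,5Q]$.
- A *stage* is a parallel composition of four pads, one per symbol, and a *bypass* arc.
- A *lane* is a series of $d$ stages, one per cell.
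- An *engine* is a parallel composition of two lanes and an *idle* arc.

Offsets are the only nonzero rewards in the engines. Player 2 owns lanes 0 and 2, and player 3 owns lanes 1 and 3. A lane path without bypasses spells a configuration.

A pad on lane $\varphi$ conflicts with a pad on lane $\varphi+1\pmod 4$ if their two symbols violate the update rule. This means that all arcs of one conflict with all arcs of the other. If the opponent spells $\gamma$ on lane $\varphi$, the conflict-free configurations are therefore $F(\gamma)$ on lane $\varphi+1$ and the preimages of $\gamma$ on lane $\varphi-1$.

The engines advance only if the successor is heavier than these preimages. A *tuning of depth $b$*, where $1\le b<N$, selects one item from every pad, except from the pads for nonzero symbols in counter cells $j>b$. We require that, among the paths of one engine made of selected items, each is heavier than all those whose count is smaller by two.

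### 3.3 The controller

The controllers consist of parallel *tracks* $0,1,\ldots,t_{\max}$. Player 2 owns the even tracks and player 3 the odd ones. Track $t$ is an *entry* arc followed by a pair of parallel arcs, for the values 0 and 1, for each bit created at a time up to $t$. A bit created at time $t$ is *new* on track $t$ and *old* afterwards.

Each new bit has a set $I$ of the opponent's arcs, taken from track $t-1$ or from the engine. Each track has a set $W_t$ of the opponent's engine arcs, usually empty. Neither kind of set contains an idle arc.

Let $S$ be the total number of arcs in the game, and put $\Omega=100S^2Q$. The entry arc of track $t$ has reward $t\Omega^2$, and value 1 of a new bit has reward $\Omega$. The following *hard* conflicts have penalty $\Omega^3$:

- entry arcs of the two players whose track numbers differ by more than one;
- opposite values of the same bit on consecutive tracks;
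- value 1 of a new bit and any arc of its set $I$;
- the entry arc of track $t$ and any arc of $W_t$.

Conflicts between pads have penalty $\Omega$. A track also *masks* arcs of the opponent's engine, through conflicts of penalty $\Omega$ with its entry arc or with values of its old bits. The default mask covers every engine arc except the idle arc.

The starting paths $p_0,q_0$ use tracks 0 and 1, which have no bits, and the idle arcs.

In §A.1 we show that the controllers can run a polynomial-time program with two kinds of calls:

- **Heaviest** returns the heaviest path within a specified set of non-idle arcs of one engine.
- **Run** takes a tuning of depth $b$ and a configuration $\gamma$ of count zero. It returns $F^\tau(\gamma)$ for some $\tau\ge2^{b-1}$, and the players make at least $\tau$ moves during the call.

### 3.4 The overall algorithm

In each engine, fix a *unit item* of offset $4Q$. Let $U$ be its weight minus the weight of the bypass of its stage. The *value* of an item $a$ is
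$$v(a)=\frac{w(a)-w(\text{bypass of its stage})}{U}.$$
Let $\theta$ be the total weight of the bypasses on the engine's second lane, minus that on its first lane, divided by $U$. Up to a common additive constant, every lane path $p$ of the engine satisfies
$$\frac{w(p)}U=\sum_{\text{items }a\text{ of }p}v(a)-\theta\cdot\mathbf 1[p\text{ is on the first lane}].\tag{1}$$

An *estimate of level $\ell$* consists of a number $\hat\theta$ and, for each chain, an affine function $\hat v$ of $z$. These must approximate $\theta$ and all item values within $2^{-\ell}$.

> **Algorithm 1: The program run by the controllers**
>
> **Input:** a quantified Boolean formula $\psi$, built into the game.
>
> 1. Form estimates of level 10 from the offsets alone.
> 2. For $\ell=10,\ldots,N$, do the following for both engines. Perform all exhaustive searches by Run, using the tuning from the previous round.
>    - If $\ell>\log Q$, select a tuning of depth $\ell-\log Q$.
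>    - Compute an estimate of level $\ell+1$ by balancing items against each other with Heaviest.
> 3. Evaluate $\psi$ by Run with the last tuning, and store the answer in a bit.

### 3.5 Analysis of the coordinate update

Our first theorem says that this program works.

**Theorem 1.** *Given a quantified Boolean formula $\psi$ of length at most $N/3$, one can construct in time $\operatorname{poly}(N)$ a path game with polynomially bounded rewards and penalties, paths $p_0,q_0$, and an arc $e^*$ with the following properties. With probability $1-o(1)$, uniformly over the shifts:*

- *$q_0$ is the unique best response to $p_0$, and all later best responses are unique;*
- *the players make at least $2^{N/2}$ improving moves without using $e^*$;*
- *if $\psi$ is true, the last move enters $e^*$, and otherwise $e^*$ is never used.*

The proof is in §A. Embedding the game in a matching instance gives our main result.

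**Theorem 2.** *There is a constant $C$ such that the following holds. Let $m\ge N^C$, let $0<\sigma\le1/(N^C\log m)$, and let $\psi$ be a quantified Boolean formula of length at most $N/3$. In time $\operatorname{poly}(m)$ one can compute integer matrices $M_{ij}$ such that $\bar T_{ij}=\sigma M_{ij}$ has entries in $[0,1]$ and, with probability $1-o(1)$ over the noise:*

- *from the MST initialization, and from all but an $o(1)$ fraction of all initializations, every order of coordinate updates changes the matching at least $2^{N/2}$ times before convergence;*
- *all these runs converge to the same matching, which joins two designated elements if and only if $\psi$ is true.*

The proof is in §B. For $\sigma=m^{-\varepsilon}$ with fixed $0<\varepsilon\le1$, the bound is $2^{m^{\Omega(\varepsilon)}}$. It remains superpolynomial for noise as large as $\sigma=(\log m)^{-2C-1}$. With Gaussian noise of inverse-polynomial size, a polynomial-time method that predicts the output with probability $3/4$ for every base instance would imply $\mathrm{PSPACE}=\mathrm{BPP}$.

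One can always force a polynomial running time by stopping when the gains become small. The next theorem shows that the skipped updates can matter.

**Theorem 3.** *For $m$ and $\sigma$ as in Theorem 2, there are base matrices for which the following holds with probability $1-o(1)$. From the MST initialization and in every update order, each of the first $2^{N/2}$ matchings has objective at most $0.999$ times that of the final matching, and shares only $o(m)$ triples with it.*

The proof is in §C.

## 4 CONCLUSION

Independent noise and MST initialization do not make coordinate ascent for multi-way matching run in polynomial time, even together. A general running-time guarantee therefore needs structure in the similarities, such as the consistent ground truth assumed by Tang and Jebara, or much stronger noise. Our instances are artificial, and we have not optimized $C$. We do not treat constant $\sigma$, and our results concern this algorithm rather than other ways of finding a local optimum.

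# SUPPLEMENTARY MATERIAL

We first analyze the path game and then transfer the result to matching. The notation $x=y\pm\epsilon$ means $|x-y|\le\epsilon$.

## A Proof of Theorem 1

The game will have polynomially many arcs. So with probability $1-o(1)$, every arc has $|g(e)|\le N$ and distinct engine paths have distinct weights. Except in Lemma 2, we work on this event.

### A.1 Implementing the calls

**Lemma 1.** *Consider a polynomial-time program whose schedule of calls (their kinds, players and depths) is fixed in advance. Suppose that each Heaviest call contains a path and each Run call receives a tuning. Then controllers of polynomial size execute the program from $(p_0,q_0)$, and all best responses are unique.*

*Proof.* The engine rewards, Gaussian terms and shifts have total absolute value below $\Omega/2$. The terms of size $\Omega$ total less than $\Omega^2/2$, and each entry reward is below $\Omega^3/2$. A best response splits into a controller part and an engine part, which behave as follows.

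Suppose the opponent is on track $t$ and uses no arc of $W_{t+1}$. The controller can enter track $t+1$ without a hard conflict, so it does. It copies the old bits, which fixes all its masking penalties. It sets a new bit to 1 exactly when the opponent uses no arc of that bit's set $I$. New bits can therefore compute NOR gates and read the opponent's engine path. This implements any polynomial-size circuit, and old bits can specify any mask that the circuit computes.

Suppose instead that the opponent uses an arc of $W_{t+1}$, or that $t=t_{\max}$. We arrange that tracks $t-1$ and $t$ then have no new bits and empty sets $W$. The only response without a hard conflict is to stay on track $t-1$ with the same bits. The opponent stays on track $t$.

An engine that has a conflict-free path takes the heaviest one. Under the default mask this is the idle arc. Tracks that read an engine or have nonempty $W_t$ always carry the default mask, so their hard conflicts do not affect the engine's choice. Between calls we insert tracks with the default mask, so that both engines are idle.

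*Heaviest.* The opponent's track $t$ masks all engine arcs outside the specified set. In the next move, the engine takes the heaviest path in that set. Track $t+2$ reads this path.

*Run.* Choose $t$ odd. Track $t$ masks all of player 2's engine except the path of selected items that spells $\gamma$ on lane 0. Tracks $t+1$ and $t+2$ mask everything except the selected items. The set $W_{t+3}$ consists of player 3's pads for symbol $00$ in counter cell $b-1$. Track $t+3$ reads player 3's engine.

The controllers now wait on tracks $t+1$ and $t+2$. Suppose one engine spells $F^\tau(\gamma)$ with $\tau<2^b$. The successor has count $\tau+1\le2^b$, so its counter cells above $b$ are zero and it is unmasked. Every unmasked preimage has count $\tau-1$. By the definition of a tuning, the other engine takes the successor.

The wait ends at the first odd $\tau$ for which cell $b-1$ is nonzero. This forces $\tau\ge2^{b-1}$. It happens by $\tau=2^b-1$, because at that time cells $j\ge b$ are zero and cells $j<b-1$ contribute at most $2^b-2$. Player 2 then enters track $t+3$ and reads $F^\tau(\gamma)$, while its own engine makes one more step. The default masks return both engines to idle. ∎

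### A.2 Finding items of a prescribed value

For a level $10\le\ell\le N$, put
$$\Delta=2^{-\ell},\qquad\delta=\Delta/Q,\qquad h=\max(0,\ell-2\log Q).$$
Then $(2^h-1)\Delta\le Q^{-2}\le2^h\Delta$. Call an item *short* if $z_j=0$ for all $j>h$.

**Lemma 2.** *With probability $1-o(1)$, the following holds for every level, every pad, and every interval $J=[j\Delta,(j+1)\Delta]\subseteq[-5Q,5Q]$ with $j$ an integer. Some chain of the pad has a short item with weight in $J$, and has no other short item with weight within $200Q\Delta$ of $J$.*

*Proof.* Take a chain whose offset is within 1 of every point of $J$. The weight of an item $a$ is Gaussian, with variance $N+1$ and mean within 1 of the offset. Hence
$$\Pr[w(a)\in J]\ge\Delta/(3\sqrt N).$$

Condition on the arcs of $a$. Every other item has an arc outside $a$, so its weight has conditional density at most 1. The conditional probability that some other short item is too close to $J$ is therefore at most
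$$(2^h-1)\cdot401Q\Delta\le401/Q\le1/2.$$

The success events for different $a$ are disjoint. So the chain succeeds with probability at least
$$\frac{2^h\Delta}{6\sqrt N}\ge\frac1{6Q^2\sqrt N}.$$
There are $Q^3$ independent chains with this offset. They all fail with probability at most $\exp(-Q/(6\sqrt N))$. Since $Q\ge N^6$, a union bound over the $2^N\operatorname{poly}(N)$ choices finishes the proof. ∎

We now also assume the conclusion of Lemma 2. The rest of §A is deterministic, so the program's adaptive choices cause no conditioning issues.

We have $U=4Q\pm3N^2$. Every item has value $\text{offset}/(4Q)+o(1)$, and $\theta=O(dN/Q)=o(1)$. This gives the initial estimate of level 10 and shows that $|v(a)|\le1.3$ for all items.

Suppose we have an estimate of level $\ell$. The *candidates* of a pad for a number $\hat y$ are obtained by choosing, in each chain, a short item whose estimated value is closest to $\hat y$.

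**Lemma 3.** *If $|y|\le1.2$ and $|\hat y-y|\le10\Delta$, then some candidate has value in $[y-\delta,y)$.*

*Proof.* These values correspond to an interval of weights of length $\delta U\ge3\Delta$ inside $[-5Q,5Q]$. It contains an interval $J$ from Lemma 2. Let $a$ be the item given by that lemma. Then
$$|\hat v(a)-\hat y|\le\Delta+\delta+10\Delta\le12\Delta.$$
Since $U\le5Q$, every other short item $a'$ of the same chain has $|v(a')-v(a)|>40\Delta$. Thus $|\hat v(a')-\hat y|>28\Delta$, and $a$ is the candidate of its chain. ∎

An estimate with error $\Delta$ thus yields a list that contains an item with error only $\Delta/Q$. We next identify such an item by comparisons.

### A.3 Improving the estimate

**Lemma 4.** *An estimate of level $\ell$ can be turned into one of level $\ell+1$ with polynomially many candidate lists and Heaviest calls.*

*Proof.* **Balancing.** Let $p,q$ be paths on the two lanes of one engine, with at most four items in total. Fix a stage that $p$ bypasses. Put $y=(w(q)-w(p))/U$, and suppose $|y|\le1.2$. By (1), we know $y$ within $5\Delta$.

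Compute the candidates for this estimate in a pad of the fixed stage. Insert each into $p$ and compare the result with $q$ by one Heaviest call. This determines which candidates have value below $y$. One more call finds the heaviest of those. The candidates lie in distinct chains, so allowing all of them creates no additional paths. By Lemma 3, the item found has value $y\pm\delta$.

**Copying and negating.** Balancing the two all-bypass paths produces an item of value $\theta\pm\delta$ in any stage of the first lane. Placing such an item in a spare stage cancels the $\theta$ in (1), up to $\delta$.

Now take at most three items in distinct stages of one lane, with total value $y$ and $|y|\le1.1$. Balancing gives two operations:

- *Copy* produces an item of value $y\pm2\delta$ in any stage of the other lane.
- *Negate* produces an item of value $-y\pm2\delta$ in any unoccupied stage of the same lane.

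The unit item has value exactly 1. At most three operations therefore place either of the values $1$ and $-1$ in any stage, with error at most $6\delta$. A bypass supplies the value 0.

**Measuring.** We use repeated doubling with redundant digits, as in a cyclic analog-to-digital converter. Given an item $a$, let $\epsilon_0\in\{-1,0,1\}$ be an integer nearest to $\hat v(a)$. Place $-\epsilon_0$ in another stage of its lane and copy the sum. This gives an item $a_1$ with
$$v(a_1)=v(a)-\epsilon_0\pm8\delta,\qquad|v(a_1)|\le0.6.$$

Given $a_j$ with $|v(a_j)|\le0.6$, let $\epsilon_j\in\{-1,0,1\}$ be an integer nearest to $2\hat v(a_j)$. Copy $a_j$ to the other lane and back, into a second stage. Place $-\epsilon_j$ in a third stage and copy the sum of the three. The result satisfies
$$v(a_{j+1})=2v(a_j)-\epsilon_j\pm12\delta,\qquad|v(a_{j+1})|\le\tfrac12+2\Delta+12\delta\le0.6.$$
Unrolling $2N$ steps gives
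$$\Big|v(a)-\sum_{j=0}^{2N}2^{-j}\epsilon_j\Big|\le8\delta+12\delta+2^{-2N}\le21\delta.$$

In each chain, measure the $N+1$ items whose vector $z$ has at most one nonzero entry. Values are affine in $z$, so these measurements determine all values within $21(2N+1)\delta\le\Delta/2$. Measuring an item of value $\theta\pm\delta$ gives $\theta$ within $22\delta\le\Delta/2$. All the new coefficients have $O(N)$ bits. ∎

### A.4 Tuning the engines

**Lemma 5.** *If $b=\ell-\log Q\ge1$, then estimates of level $\ell$ and one candidate list per pad give a tuning of depth $b$.*

*Proof.* Give the pad for symbol $(x,x')$ in counter cell $j\le b$ the target $y=2^{j-b-1}(x+x')\le1$. Give the other pads target 0. On the first lane of each engine, add $\theta$ to the four targets of one cell outside the counter.

We know each target through some $\hat y=y\pm\Delta$. Select the candidate whose estimate is closest to $\hat y$. By Lemma 3, that estimate is within $3\Delta$ of $\hat y$. The selected item therefore has value $y\pm5\Delta$.

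By (1), up to a common constant, each path $p$ of selected items satisfies
$$w(p)/U=2^{-b-1}\cdot\text{count}\pm5d\Delta.$$
A difference of two in the count gives a difference of at least $2^{-b}-10d\Delta=(Q-10d)\Delta>0$. ∎

### A.5 Completing the proof

We check Algorithm 1 by induction on $\ell$. By Lemmas 4 and 5, it suffices to compute candidates.

If $h=0$, each chain has one short item and no search is needed. If $h\ge1$, the previous round produced a tuning of depth $\ell-1-\log Q\ge1$. A Run call with this tuning performs at least
$$2^{\ell-2}/Q=2^hQ/4$$
network steps. By the choice of $Q$, this is enough to find the candidate of one chain.

The program takes polynomial time outside its calls. By adding redundant operations when a digit needs fewer, we make its schedule independent of the answers. The program depends only on $\psi$ and the engine graphs, so $S$ and $\Omega$ can be fixed afterwards. Lemma 1 now applies.

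The last tuning has depth $N-\log Q$. The final Run call therefore makes at least $2^{N/2}$ moves and evaluates $\psi$. Append a few tracks with no new bits, and let $e^*$ be value 1 of the answer bit on the last track. Finally, the only conflict-free response to $p_0$ is $q_0$. ∎

## B Proof of Theorem 2

We use one external result (Sirazhdinov and Mamatov, 1962). If $Y_1,Y_2,\ldots$ are i.i.d. with a density, mean zero, variance one and a finite third absolute moment, then $(Y_1+\cdots+Y_k)/\sqrt k$ is within $O(k^{-1/2})$ of a standard Gaussian in total variation. For Gaussian noise this result is not needed.

We work with the matrices $T_{ij}/\sigma$. Adding one constant to all entries does not change the algorithm, so we allow negative entries until the end.

### B.1 The instance

Take the game of Theorem 1 and put $k=S^6$. For $i\in\{2,3\}$, form a digraph $D_i$ from player $i$'s graph as follows.

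1. Identify the source and sink to a single *root*.
2. Subdivide each arc by $k$ *private* vertices.
3. For each conflict $(e,f)$, insert one *shared* vertex into both subdivided arcs. In each digraph, place it directly between two private vertices.

The two digraphs have only the shared vertices in common. Call their $m_0=\operatorname{poly}(N)$ vertices *active*, and add inactive indices to reach $m$. Each $X_i$ is a copy of this index set. We call the elements of $X_1$ *slots*, so a matching places one element of $X_2$ and one of $X_3$ in each slot.

An element $u\in X_i$ is *allowed* in slot $s$ if $s\to u$ is an edge of $D_i$, or if $u=s$ and $s$ is not the root of $D_i$. Otherwise it is *forbidden* there. A placement of $X_i$ is *valid* if every element is allowed in its slot.

Every cycle of $D_i$ passes through the root. So a valid placement rotates exactly one cycle and fixes all other indices. Valid placements thus correspond bijectively to player $i$'s paths. We also have:

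$$\text{A pair }(u,v)\in X_2\times X_3\text{ is allowed together in at most one slot.}\tag{2}$$

Indeed, two such slots would both lie in $D_2$ and in $D_3$, so both would be shared. Each is $u$ or an in-neighbor of $u$ in $D_2$. They would then be adjacent or have a common out-neighbor, which step 3 excludes.

Choose an integer $\nu=O(\log m)$ that bounds all noise entries in absolute value with probability $1-o(1)$, and assume that it does. Put $\beta=5m_0\nu$. Starting from zero matrices, define the base instance as follows.

- Set each allowed entry of $M_{1i}$ to $H_i$, chosen below.
- For each arc $e$ of player $i$, pick a private vertex $s$ on it, with successor $s^+$. Add $2\sqrt k\,r(e)$ to the entry of $M_{23}$ that joins $s^+\in X_i$ to the other player's element $s$. If $e$ is not on the starting path, also add $\beta$ to that entry and subtract $\beta$ from $M_{1i}[s,s^+]$.
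- For each conflict $(e,f)$, subtract $2\sqrt k\,c(e,f)$ from the entry of $M_{23}$ that joins the two successors of its shared vertex.

Let the integer $\Lambda=\operatorname{poly}(N)\log m$, with $\Lambda\ge\beta$, bound all noisy entries once the terms $H_i$ are removed. Put
$$H_3=5\Lambda(m_0+1),\qquad H_2=2(m_0+1)H_3.$$

### B.2 Coordinate updates are best responses

**Validity.** A placement of $X_i$ with $\rho\ge1$ forbidden entries differs from the starting placement in at most $m_0+\rho\le\rho(m_0+1)$ slots. In an update of $A_i$ with $i\in\{2,3\}$, it loses $\rho H_i$ and gains at most $4\Lambda$ in each of these slots. Hence the update makes $X_i$ valid. The same holds for the pairwise optimum of $T_{1i}$.

In an update of $A_1$, apply this comparison to $X_2$. The gain per slot is now at most $H_3+4\Lambda<2H_3$. Hence an update of $A_1$ makes $X_2$ valid.

If both sets are already valid, an update of $A_1$ changes nothing. By (2), every slot that received a different pair would lose at least $H_3$ and gain at most $4\Lambda$.

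**The objective on valid matchings.** By (2), each entry occurs in valid matchings in only one slot. The terms $\beta$ cancel. So the base objective is a constant plus $2\sqrt k$ times the noiseless objective of the game.

Using an arc changes two entries in each of its $k$ private slots. Each such slot contributes a sum of two noise entries minus two others, which has mean zero, variance four and a density. These contributions are independent. After division by $2\sqrt k$, their sums over the $S$ arcs can be coupled to equal independent standard Gaussians, except with probability $O(S/\sqrt k)=o(1)$.

There remain $O(S^2)$ slots at original or shared vertices. The noise at an original vertex is an affine function of the indicators of its outgoing arcs. The noise at the shared vertex of $(e,f)$ is a linear combination of $1$, $\mathbf 1_e$, $\mathbf 1_f$ and $\mathbf 1_e\mathbf 1_f$.

These terms shift the rewards and penalties, independently of the private slots. After division by $2\sqrt k$, their expected total absolute value is $O(S^2/\sqrt k)=o(1)$. By Markov's inequality, the total is at most 1 with probability $1-o(1)$. Conditioning on these shifts, we obtain a path game to which Theorem 1 applies.

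### B.3 The initializations

**MST initialization.** In $T_{1i}$, every valid placement other than the starting one loses at least $\beta$ and gains at most $2m_0\nu$ from noise. So the pairwise optima for $T_{12}$ and $T_{13}$ are $p_0$ and $q_0$. Their values are at least $m(H_3-\Lambda)$, while that of $T_{23}$ is at most $m\Lambda$. The MST initialization is therefore $(p_0,q_0)$.

From this point, $A_1$ never moves, and repeating an update changes nothing. Since $q_0$ is the best response to $p_0$, every update order follows the single trajectory of Theorem 1.

**Random initialization.** Call $X_2$ or $X_3$ *loose* if each of its active elements lies in a triple with two inactive elements. In a uniformly random matching both are loose, except with probability at most $3m_0^2/m=o(1)$. Consider three kinds of matching:

- (a) both sets are loose;
- (b) $X_2$ is at $p_0$ and $X_3$ is loose;
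- (c) $X_3$ is at $q_0$ and $X_2$ is loose.

A loose set is invalid, so no run converges in any of these states.

Suppose one set is updated while the other is loose. In every valid placement of the updated set, $M_{23}$ contributes zero, because its nonzero entries join active elements. Since $\beta>4m_0\nu$, the update chooses the starting path. The result is of kind (b) or (c).

Suppose $A_1$ is updated in any of the three states. Then $X_2$ becomes valid. The active slots receive inactive elements of $X_3$, so $M_{13}$ contributes the same amount for all valid placements of $X_2$. The update again chooses $p_0$, and the result is of kind (b).

The remaining cases are an update of $A_3$ in (b) and of $A_2$ in (c). They lead to the first and second states of the trajectory, respectively. Thus every run joins the trajectory before it converges.

For the designated elements, take a private slot on $e^*$ and its successor in the set of the player who owns $e^*$. Finally, add $\Lambda$ to all entries. They now lie in $[0,N^C\log m]$ for a suitable constant $C$, and multiplication by $\sigma$ puts them in $[0,1]$. ∎

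## C Proof of Theorem 3

Take a true formula $\psi$. We modify §B so that entering $e^*$ topples a long row of dominoes.

**The dominoes.** Insert one more vertex $x_1$ between two private vertices of $e^*$, and count it in $m_0$. Put
$$\alpha=4\Lambda m_0,\qquad H_2=H_3=50\alpha,\qquad J=\lfloor(m-m_0)/3\rfloor.$$
For $j=1,\ldots,J$, use three inactive indices to form the cycle
$$x_j\to y_j\to x_{j+1}\to z_j\to x_j,$$
called *domino $j$*. Add these cycles alternately to the two digraphs, starting with the player who does not own $e^*$. Property (2) still holds.

In a valid placement, each domino is either *standing* (fixed) or *fallen* (rotated). We add the following terms to the entries used when domino $j$ of player $i$ is fallen:

- $-\alpha$ in $M_{1i}$ and $+2\alpha$ in $M_{23}$, both at slot $y_j$;
- $-2\alpha$ in $M_{23}$ at slot $x_j$, if domino $j-1$ is standing.

Here "domino 0 is standing" means that $e^*$ is unused.

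**Validity.** Partition the indices into the components of $D_i$ and singletons. Each part has at most $m_0$ slots. Suppose the other set is valid. The new terms join only domino indices, and the other set keeps these in domino slots or in the slot preceding $x_1$. So new terms can occur in at most four slots of a part, and they vary by at most $5\alpha$ per slot.

If a placement has $\rho\ge1$ forbidden entries, their slots and elements meet at most $2\rho$ parts. Every other part is placed within itself. Reset the affected parts to their starting positions, with dominoes standing. This gains $50\alpha\rho$ and loses at most
$$2\rho(4\Lambda m_0+20\alpha)=42\alpha\rho.$$
So updates preserve validity, and the same argument applies to the pairwise optima of $T_{12}$ and $T_{13}$.

By (2), $A_1$ still never moves. All entries of $T_{23}/\sigma$ are at most $3\alpha$, so the MST is unchanged. The initialization is $(p_0,q_0)$ with all dominoes standing.

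**The run.** Noise changes the gain of a domino by at most $16\nu=o(\alpha)$. While both its neighbors stand, falling has base gain $-\alpha$. Hence all dominoes stand until $e^*$ is used. During this time the noise at $x_1$ is one more shift, and the game runs as in Theorem 1.

Once its predecessor has fallen, a domino has base gain at least $\alpha$ from falling. Its fall only strengthens the predecessor's preference to stay. So after the game's last move, all the dominoes fall in order.

This changes the triples in $3J=m-o(m)$ slots. It increases the objective by at least $J(\alpha-16\nu)\ge\alpha m/4$.

Add $3\alpha$ to all entries. They now lie in $[0,54\alpha]$, so the final objective is at most $162\alpha m$. Each of the first $2^{N/2}$ matchings therefore has objective at most $1-1/648<0.999$ times the final one. Increasing $C$ if necessary and multiplying by $\sigma$ completes the proof. ∎
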